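# Optimal $\Theta(\sqrt{dT})$ Regret for Noise-Free Kernel Bandits in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kernel bandit, a learner maximizes an unknown function of bounded Reproducing Kernel Hilbert Space (RKHS) norm by querying its values. Ma and Scarlett recently proved that, at a fixed noise level, essentially every kernel forces regret $\widetilde\Omega(\sqrt{T\gamma_T})$. Hence little can be learned while the information gain $\gamma_T$ is proportional to $T$. We show that this barrier disappears when the values are exact and the learner randomizes.

Consider the squared exponential kernel on the $d$-dimensional unit ball or its inscribed cube, with $T$ polynomial in $d$. Here $\gamma_T=\Theta(T)$. Every deterministic policy has linear regret, and so does every policy under inverse-polynomial noise. Nevertheless, we give a randomized noise-free policy with regret $O(\sqrt{dT})$, and we prove a matching lower bound for $d^3\le T\le\mathrm{poly}(d)$. More generally, for every radial kernel that is valid in all dimensions, any fixed accuracy on the ball is reached with $O(d)$ queries. Regret of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is attainable exactly when the kernel is analytic.

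## 1 Introduction

Kernel bandits model the sequential optimization of a black-box function that lies in a ball of a known RKHS (Srinivas et al., 2010). Their theory is organized around the maximum information gain $\gamma_T$ and the closely related effective dimension. Ma and Scarlett (2026) showed that this is unavoidable at a fixed noise level: every non-constant continuous kernel on a compact domain has minimax regret $\Omega(\sqrt{T\gamma_T/\log T})$.

In high dimensions this is discouraging. The usual kernels contain polynomials of every degree, so $\gamma_T$ stays proportional to $T$ for any horizon polynomial in $d$.

The bound of Ma and Scarlett vanishes with the noise. One might still expect the obstruction to persist for exact evaluations, since $T$ values determine only $T$ coefficients. For deterministic policies, it does. We therefore ask: *With exact evaluations, must the horizon exceed the effective dimension before a learner can make progress?*

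The answer is no, already for the squared exponential (SE) kernel. We prove the following.

- For the SE kernel, a randomized policy attains regret $O(\sqrt{dT})$ for all $d$ and $T$. It assumes no sparsity, additivity or low rank, and needs only polylogarithmically many bits of each value. It rests on an estimator that approximates any function in the RKHS ball uniformly within $\epsilon$ from $O(d/\epsilon^2)$ values.
- This rate is optimal up to constants for $d^3\le T\le\mathrm{poly}(d)$. The proof introduces an inequality that turns low-degree moment bounds into lower bounds for adaptive noiseless queries.
- For every radial kernel valid in all dimensions, the number of queries needed for a fixed accuracy is linear in $d$. It is also polynomial in $1/\epsilon$ if and only if the kernel is analytic. For the Matérn-$\nu$ kernel, the worst-case number of queries per dimension is $\exp(\Theta(\epsilon^{-2/\nu}))$.

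### 1.1 Setup

We call $k(x,y)=\kappa(\|x-y\|)$ *isotropic* if
$$\kappa(r)=\int e^{-sr^2/2}\,\mu(ds)$$
for a probability measure $\mu\ne\delta_0$ on $[0,\infty)$. By Schoenberg (1938), these are exactly the non-constant continuous radial kernels with $\kappa(0)=1$ that are positive semidefinite in every dimension. The SE kernel with lengthscale $\ell$ has $\mu=\delta_{1/\ell^2}$. The profile $\kappa$ stays fixed as $d$ grows.

The domain is any compact convex set with
$$[-d^{-1/2},d^{-1/2}]^d\subseteq\mathcal X\subseteq\{x:\|x\|\le1\}.$$
The cube on the left is equivalent to $[0,1]^d$ with lengthscale $\ell\sqrt d/2$. This is the scaling recommended in practice by Hvarfner et al. (2024).

The unknown function satisfies $\|f\|_k\le1$, and hence $|f|\le1$. In round $t$, a possibly randomized adaptive policy chooses $x_t\in\mathcal X$. It observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. The minimax regret is
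$$R_T^*(\sigma):=\inf_\pi\sup_{\|f\|_k\le1}\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big),\qquad R_T^*:=R_T^*(0).$$
A policy can simulate noise, so $R_T^*\le R_T^*(\sigma)$.

**Maximum Information Gain.** We set $\gamma_T:=\frac12\max\log\det(I+K_T)$, where $K_T$ ranges over the Gram matrices of $T$ points of $\mathcal X$.

**Other Notations.** For a tensor $A$ of order $j$, we write $\|A\|$ for its Euclidean norm and $\operatorname{Sym}A$ for its symmetrization. Its operator norm $\|A\|_{\rm op}$ is the maximum of $\langle A,v_1\otimes\dots\otimes v_j\rangle$ over unit vectors $v_i$. For a random variable, $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$. The closed Euclidean ball is $B(x,r)$. The letter $C$ denotes absolute constants that may change between occurrences.

### 1.2 Related Work

**Noisy Kernel Bandits.** Regret $\widetilde O(\sqrt{T\gamma_T})$ was obtained by Valko et al. (2013) and Camilleri et al. (2021). Scarlett et al. (2017) proved lower bounds for the SE and Matérn kernels, and Ma and Scarlett (2026) treated general kernels. Like the latter, we compare with a null model in which the hidden optimum is independent of the queries.

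**Noise-Free Kernel Bandits.** Bull (2011) determined the optimal simple regret for Matérn kernels, and Vakili (2022) asked for the optimal cumulative regret. Near-optimal or optimal rates in fixed dimension are due to Salgia et al. (2024), Iwazaki and Takeno (2025), Iwazaki (2025) and Liu (2027). They include bounded regret for the SE kernel, with a constant depending on $d$. These methods rely on the posterior variance, whose maximum stays bounded below for polynomially many rounds in our setting. Xu et al. (2024) give general lower bounds for deterministic algorithms. We are not aware of an earlier sublinear regret bound for the full SE ball with polynomial dependence on $d$.

**High-Dimensional Optimization.** Existing polynomial guarantees use extra structure, such as additivity (Kandasamy et al., 2015), a low-dimensional active subspace (Wang et al., 2016), or low rank (Huang et al., 2021).

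**Randomized Approximation.** The closest precursor of our upper bound is Kunsch (2018), building on Mathé (1991). He showed that randomization can make uniform approximation in an RKHS tractable when *arbitrary linear functionals* may be queried. A bandit learner only sees function values.

To bridge this gap we combine known tools:

- Taylor approximation from local values (Vybíral, 2014);
- random finite differences (Spall, 1992);
- product-sign sketches and their variance bound (Braverman et al., 2010; Kar and Karnick, 2012);
- medians of means (Lugosi and Mendelson, 2019).

**Query Lower Bounds.** Our hard instance is the spiked tensor of Richard and Montanari (2014). Simchowitz et al. (2018) used truncated likelihood ratios for adaptive queries to spiked matrices. The series in Lemma 6 is a variant of the low-degree likelihood ratio, computed for spiked tensors by Kunisky et al. (2019). Its use for adaptive queries appears to be new. Meyer et al. (2025) prove related exponential lower bounds for Kronecker-structured queries under a conditioning assumption.

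## 2 The Squared Exponential Kernel

### 2.1 Statement of Results

**Theorem 1.** For the SE kernel with lengthscale $\ell$, and all $d,T\ge1$,
$$R_T^*\le Ce^{48/\ell^2}\sqrt{dT}.$$
The same bound holds for $R_T^*(\sigma)$ if $\sigma\le\exp(-C_\ell\log^3(2dT))$, where $C_\ell$ depends only on $\ell$.

**Theorem 2.** Fix an isotropic kernel and an integer $p\ge3$. There are $c,d_0>0$, depending only on $\kappa$ and $p$, such that for $d\ge d_0$ and $d\le T\le d^p$,
$$R_T^*\ge c\min\{\sqrt{dT},\,T^{2/3}\}.$$

**Corollary 3.** For the SE kernel with fixed $\ell$ and $p$, we have $R_T^*=\Theta(\sqrt{dT})$ as $d\to\infty$, uniformly over $d^3\le T\le d^p$.

Both randomization and high precision are needed for this rate.

**Proposition 4.** Fix an isotropic kernel and an integer $p\ge1$. There are $c,d_0>0$ such that, for $d\ge d_0$ and $T\le d^p$:

1. $\gamma_T\ge cT$;
2. every deterministic policy has worst-case regret at least $cT$ when $\sigma=0$;
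3. $R_T^*(\sigma)\ge cT$ whenever $\sigma\ge d^{-p}$.

### 2.2 Proofs

The upper bound comes from the following observation. A peak of polynomial degree $j$ changes a random $j$th derivative by only about $d^{-j/2}$, so even slight noise hides it. Without noise, it can only be hidden by the rest of $f$. The norm constraint makes that contribution equally small.

The lower bound spends the norm budget on exactly such a masking term. Auxiliary lemmas are in Appendix A, and Proposition 4 is proved in Appendix B.

**Lemma 5.** Let $k$ be the SE kernel with $\ell=1$ on a set $\mathcal Y$ satisfying $B(x_0,r)\subseteq\mathcal Y\subseteq B(x_0,R)$, where $0<r\le1$. From at most $n$ non-adaptive random queries in $B(x_0,r)$, one can construct a continuous $\hat f$ such that, whenever $\|f\|_k\le1$,
$$\mathbb E\sup_{\math Y}|\hat f-f|\le Ce^{12R^2}\sqrt{d/n}.$$
This remains true if each answer has an arbitrary error of size at most $\zeta:=\exp(-C\log^3(2n/r))$.

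*Proof.* **Step 1: Expand the function.** The map $x_0+u\mapsto e^{-\|u\|^2/2}(u^{\otimes j}/\sqrt{j!})_{j\ge0}$ is a feature map for $k$. Hence there are symmetric tensors $A_j$ with
$$F(u):=e^{\|u\|^2/2}f(x_0+u)=\sum_{j\ge0}\frac{\langle A_j,u^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j\|A_j\|^2\le1.\tag{1}$$
One query gives $A_0$ within $\zeta\le1/n$. Now fix $j\ge1$.

**Step 2: Construct an unbiased sample.** Let $g_1,\dots,g_j$ be independent and uniform on $\{\pm1\}^d$, and put $g:=g_1\otimes\dots\otimes g_j$. For $v=v_1\otimes\dots\otimes v_j$ with unit factors, define
$$Z(v):=\langle A_j,g\rangle\langle g,v\rangle.$$
Then $\mathbb EZ(v)=\langle A_j,v\rangle$. For any vector $a$,
$$\mathbb E\big[\langle a,g_i\rangle^2\langle v_i,g_i\rangle^2\big]\le\|a\|^2+2\langle a,v_i\rangle^2\le3\|a\|^2.$$
Applying this to one tensor index at a time gives a bound that does not involve $d$:
$$\mathbb EZ(v)^2\le3^j.\tag{2}$$

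**Step 3: Compute the sample from function values.** For $h>0$ with $hj\sqrt d\le r$, the quantity
$$Y:=\frac{1}{h^j\sqrt{j!}}\sum_{S\subseteq[j]}(-1)^{j-|S|}F\Big(h\sum_{i\in S}g_i\Big)$$
costs $2^j$ queries. It is an average of $D^jF(u)[g_1,\dots,g_j]/\sqrt{j!}$ over points with $\|u\|\le hj\sqrt d$.

Differentiating (1) and using $(j+l)!\le2^{j+l}j!\,l!$, we obtain, for $\|u\|\le1$,
$$\Big|\frac{D^jF(u)[g_1,\dots,g_j]}{\sqrt{j!}}-\langle A_j,g\rangle\Big|\le(2d)^{j/2}\sum_{l\ge1}\frac{(\sqrt2\|u\|)^l}{\sqrt{l!}}\le C(2d)^{j/2}\|u\|.$$
Including the errors in the answers, the observable $Y\langle g,v\rangle$ thus differs from $Z(v)$ by at most
$$Cjh\,2^{j/2}d^{j+1/2}+2(2/h)^jd^{j/2}\zeta.\tag{3}$$
Degree $j$ will only be sampled when $d\le n$ and $4^j\le n$. Taking $h=r\exp(-C\log^2(2n))$, and then a large enough constant in $\zeta$, makes (3) at most $1/n$.

**Step 4: Aggregate.** Take $3j^2d$ groups of $n_j:=\lfloor n/(6\cdot4^jj^2d)\rfloor$ independent samples each. This costs at most $n2^{-j-1}$ queries, so the total over all degrees is within budget.

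Let $\mathcal N$ be the net of Lemma 9. For each $v\in\mathcal N$, compute the median of the group means. Let $\hat A_j$ minimize the largest deviation of $\langle\hat A_j,v\rangle$ from these medians. Then $\|\hat A_j-A_j\|_{\rm op}$ is at most four times the largest error of a median. By Lemma 10, (2) and (3),
$$\mathbb E\|\hat A_j-A_j\|_{\rm op}\le32\sqrt{3^j/n_j}+4/n\le Cj\,12^{j/2}\sqrt{d/n}.$$
If $n_j=0$, set $\hat A_j=0$. The final bound then holds because $\|A_j\|_{\rm op}\le1$.

Define $\hat f$ by substituting the $\hat A_j$ in (1). The result follows, since Cauchy–Schwarz gives
$$\sum_{j\ge1}\frac{j(12R^2)^{j/2}}{\sqrt{j!}}\le\Big(\sum_jj^22^{-j}\Big)^{1/2}e^{12R^2}.\qquad\square$$

*Proof of Theorem 1.* Use epochs $i=0,1,\dots$ of length $n=2^i$, starting from $\hat x_0=0$. By convexity, the ball with center $(1-1/n)\hat x_i$ and radius $1/(n\sqrt d)$ lies in $\mathcal X$. All its points are within $2/n$ of $\hat x_i$.

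Apply Lemma 5 at this center, after dividing distances by $\ell$. The parameters are $R=2/\ell$ and $r=\min\{1,1/(\ell n\sqrt d)\}$. Spend any unused queries at the center, and let $\hat x_{i+1}$ maximize $\hat f$ over $\mathcal X$.

The expected suboptimality of $\hat x_i$ is at most $Ce^{48/\ell^2}\sqrt{d/2^i}$. The function $f$ is $(1/\ell)$-Lipschitz, since $2-2\kappa(r)\le r^2/\ell^2$. So epoch $i$ contributes at most $Ce^{48/\ell^2}\sqrt{d2^i}+2/\ell$. Summing over $2^i\le T$ proves the first claim.

For the second claim, let $\zeta$ be the smallest tolerance among these epochs. A suitable $C_\ell$ ensures $\sigma\le\zeta/T$. By Chebyshev's inequality, clipping the noise at $\pm\zeta$ changes the run with probability at most $1/T$. This changes the expected regret by at most $2$. $\square$

We turn to the lower bound. Keeping the KL divergence bounded would only give $\Omega(\sqrt T)$. To gain the factor $\sqrt d$, we must show that the learner stays lost even when the divergence is of order $d$.

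Let $W$ be standard Gaussian in a Euclidean space, and let $v$ be an independent random vector with finite support. An algorithm makes $n$ adaptive, exact linear queries to a vector $\Theta$. Let $\Pi$ be the orthogonal projection onto the span of its queries. Under $\mathbb P$ we set $\Theta=W+v$. Under $\mathbb Q$ we set $\Theta=W$, with $v$ still drawn independently.

**Lemma 6.** Let $v'$ be an independent copy of $v$, and put $\rho:=\langle v,v'\rangle$. For every $b>0$:

(a) $\mathbb P(\|\Pi v\|^2>b)\le\sqrt{e^b\,\mathbb Q(\|\Pi v\|^2>b)}$.

(b) For every even integer $J\ge2b$, with $\Lambda:=(1+\log_2n)^2$,
$$\mathbb P(\|\Pi v\|^2>b)\le\frac{\sqrt{2n}}{b}\,S,\qquad S:=\|\rho\|_2+\Lambda\sum_{j=1}^J\frac{\|\rho^{j+1}\|_2}{j!}.$$

*Proof.* **Step 1: Stop the likelihood ratio.** By Gram–Schmidt, we may take the queries $u_1,\dots,u_n$ to be orthonormal, with answers $y_t$. A redundant query is represented by $u_t=0$ and an independent standard normal answer. We include the algorithm's random seed in the history.

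Under $\mathbb Q$, the $y_t$ are i.i.d. $N(0,1)$. Under $\mathbb P$, given $v$ and the past, $y_t\sim N(\langle u_t,v\rangle,1)$. Let $\Pi_t$ project onto the span of $u_1,\dots,u_t$, and define
$$\tau:=\max\{0\le t\le n:\|\Pi_tv\|^2\le b\},\qquad L:=\exp\sum_{t\le\tau}\Big(\langle u_t,v\rangle y_t-\tfrac12\langle u_t,v\rangle^2\Big).$$
Given $v$, the event $\{\tau\ge t\}$ is determined before $y_t$ is observed. In particular, $\{\tau=t\}$ is determined once $y_t$ is observed. Changing measure on each event $\{\tau=t\}$ with $t<n$ gives
$$\mathbb P(\|\Pi v\|^2>b)=\mathbb E_{\mathbb Q}\big[L\,\mathbf 1\{\|\Pi v\|^2>b\}\big].\tag{4}$$

Define $\tau'$ and $L'$ from $v'$ and the same transcript. Put $\chi:=\langle\Pi_\tau v,\Pi_{\tau'}v'\rangle$, so that $|\chi|\le b$. The product $LL'e^{-\chi}$ is the Gaussian likelihood ratio for the predictable means
$$\langle u_t,v\rangle\mathbf 1\{t\le\tau\}+\langle u_t,v'\rangle\mathbf 1\{t\le\tau'\}.$$
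Therefore
$$\mathbb E_{\mathbb Q}[LL'e^{-\chi}\mid v,v']=1.\tag{5}$$
Taking $v'=v$ shows that $\mathbb E_{\mathbb Q}L^2\le e^b$. Part (a) follows from (4) and Cauchy–Schwarz.

**Step 2: Pass to two copies.** For a random variable $Z$, write $\mathcal M[Z]:=\mathbb E_{\mathbb Q}[LL'\rho^2Z]$. For a fixed transcript, let $\Sigma:=\mathbb E_v[Lvv^\top]$. Then $\mathbb E_{\mathbb Q}\operatorname{tr}\Sigma^2=\mathcal M[1]$. Since $\Pi$ has rank at most $n$, (4) gives
$$\mathbb P(\|\Pi v\|^2>b)\le b^{-1}\mathbb E_{\mathbb Q}\operatorname{tr}(\Pi\Sigma)\le b^{-1}\sqrt{n\mathcal M[1]}.\tag{6}$$

Let $X:=\mathcal M[e^\chi]$, which is finite by (5) and $|\chi|\le b$. By Cauchy–Schwarz and (5), for every $j\ge0$,
$$\mathcal M[|\rho|^j]\le\sqrt{X\,\mathcal M[e^{-\chi}\rho^{2j}]}=\sqrt X\,\|\rho^{j+1}\|_2.\tag{7}$$

**Step 3: Compare the two overlaps.** We claim that
$$\mathcal M[\chi^j]\le\Lambda\,\mathcal M[|\rho|^j]\qquad\text{for }j\ge1.\tag{8}$$
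Fix the transcript. For $I\subseteq[n]$, put
$$w_I:=\mathbb E_v\big[L\,\mathbf 1\{\tau\in I\}\,v^{\otimes(j+2)}\big].$$
The operators $E_s:=\mathrm{Id}^{\otimes2}\otimes(\Pi_s^{\otimes j}-\Pi_{s-1}^{\otimes j})$ are projections onto mutually orthogonal subspaces. Hence
$$\mathbb E_{v,v'}[LL'\rho^2\chi^j]=\big\|\mathbb E_v[L\,v^{\otimes2}\otimes(\Pi_\tau v)^{\otimes j}]\big\|^2=\sum_{s=1}^n\|E_sw_{[s,n]}\|^2.$$

We now use the dyadic argument of Rademacher and Menshov. Let $l:=1+\lfloor\log_2n\rfloor$. For each $0\le i<l$, partition $[n]$ into consecutive blocks of length $2^i$, starting from the right end (the leftmost block may be shorter). Each interval $[s,n]$ is a disjoint union of at most $l$ such blocks. Summing over the blocks $I$ of all $l$ partitions,
$$\sum_s\|E_sw_{[s,n]}\|^2\le l\sum_I\sum_s\|E_sw_I\|^2\le l\sum_I\|w_I\|^2.$$
Moreover,
$$\|w_I\|^2=\mathbb E_{v,v'}\big[LL'\rho^{j+2}\mathbf 1\{\tau,\tau'\in I\}\big].$$
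So each partition contributes at most $\mathbb E_{v,v'}[LL'|\rho|^{j+2}]$ to $\sum_I\|w_I\|^2$. Averaging over the transcript proves (8).

**Step 4: Close the inequality.** For even $J$ and every real $x\le J/2$,
$$e^x\le2\sum_{j=0}^Jx^j/j!.$$
For $x\le0$, this follows from the sign of the Taylor remainder. For $x>0$, it is Markov's inequality for a Poisson variable of mean $x$.

Apply this with $x=\chi$, and then use (8) and (7). We obtain $X\le2\sqrt X\,S$, so $\sqrt X\le2S$. Now (7) with $j=0$ gives $\mathcal M[1]\le2S^2$. Substituting into (6) proves (b). $\square$

*Proof of Theorem 2.* **Step 1: Construct hard functions.** Put $q:=p+1$, and let $c_0\in(0,1]$ be the constant of Lemma 12. Define
$$\lambda:=400q/c_0,\qquad\delta:=(4e\lambda^3)^{-2}.$$
Let $m$ be the largest power of two not exceeding $\min\{d/q,T^{1/3}\}$. Let $D$ be the smallest power of two that is at least $800T/\delta^2$.

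For large $d$ we have $m^3\le D\le m^q$. We can therefore write $D=d_1\cdots d_q$, where each $d_i\le m$ is a power of two and $d_1=d_2=d_3=m$.

Draw independent uniform $z_i\in\{\pm d_i^{-1/2}\}^{d_i}$. With $\Psi$ from Lemma 12 and $W$ standard Gaussian, set
$$\phi:=z_1\otimes\dots\otimes z_q,\qquad\beta:=\lambda\sqrt m,\qquad\Theta:=W+\beta\phi,\qquad f(x):=\frac{\langle\Theta,\Psi(x)\rangle}{10\sqrt D}.$$
For large $d$, $\mathbb E\|\Theta\|^2=D+\beta^2\le2D$. Hence $\|f\|_k\le1$ with probability at least $0.98$. By Lemma 9 and Markov's inequality, $\|W\|_{\rm op}\le50q\sqrt m=c_0\beta/8$ with probability at least $0.9$.

**Step 2: The queries miss the spike.** Each evaluation of $f$ is a linear query to $\Theta$. Apply Lemma 6(b) with $n=T$, $v=\beta\phi$ and $b=\beta^2\delta$. Let $J$ be the smallest even integer that is at least $2b$. For large $d$,
$$J+1\le m/(4e^2\lambda^4).\tag{9}$$

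Here $\rho=\beta^2\prod_i\langle z_i,z_i'\rangle$, so $\|\rho\|_2=\beta^2/\sqrt D$. For $i\le3$, Khintchine's inequality gives
$$\mathbb E\langle z_i,z_i'\rangle^{2r}\le(2r-1)!!/m^r\le(r/m)^r.$$
For $i>3$, we bound this moment by the second moment $1/d_i$. Using $j!\ge((j+1)/e)^j$ and then (9), we find that for $1\le j\le J$,
$$\frac{\|\rho^{j+1}\|_2}{j!}\le\frac{\beta^2}{\sqrt D}(j+1)^{3/2}\Big(e\lambda^2\sqrt{\tfrac{j+1}{m}}\Big)^j\le\frac{\beta^2}{\sqrt D}\cdot\frac{e\lambda^2}{\sqrt m}\,(j+1)^22^{1-j}.$$
Since $\Lambda\le(1+q\log_2m)^2=o(\sqrt m)$, we get $S\le2\beta^2/\sqrt D$ for large $d$. Therefore
$$\mathbb P(\|\Pi\phi\|^2>\delta)\le\delta^{-1}\sqrt{8T/D}\le0.1.$$

**Step 3: Bound the regret.** With probability at least $1/2$, the two events of Step 1 hold and $\|\Pi\phi\|^2\le\delta$. Each $\Psi(x_t)$ is a rank-one tensor of norm at most one in the range of $\Pi$. On this event, therefore,
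$$\langle\Theta,\Psi(x_t)\rangle\le c_0\beta/8+\beta\sqrt\delta\le c_0\beta/4\qquad\text{for all }t.$$
The point $x_\phi$ of Lemma 12 satisfies $\langle\Theta,\Psi(x_\phi)\rangle\ge7c_0\beta/8$. So every query has regret at least
$$c_0\beta/(20\sqrt D)\ge c\sqrt{m/T}.\tag{10}$$
Regret is nonnegative, and $\|f\|_k\le1$ on this event. Thus $R_T^*\ge(c/2)\sqrt{mT}$. $\square$

## 3 Extension to General Isotropic Kernels

Functions in a general RKHS need not have convergent Taylor series. In place of local derivatives, we use alternating sums along random great circles. The main proof is in Appendix C.

### 3.1 Setup

In this section, $\mathcal X$ is the unit ball and $d\ge3$. Let $T^*(\epsilon,d)$ be the least number of queries after which a randomized policy can output $\hat x$ satisfying
$$\sup_{\|f\|_k\le1}\mathbb E\big[\max_{\mathcal X}f-f(\hat x)\big]\le\epsilon.$$
We take $\sigma=0$ unless stated otherwise.

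**Degree Distribution.** Define
$$a_j:=\int e^{-s}\frac{s^j}{j!}\,\mu(ds).\tag{11}$$
These numbers are positive, sum to one, and do not depend on $d$. On the unit sphere, $k(x,y)=\sum_ja_j\langle x,y\rangle^j$.

### 3.2 Main Results

**Theorem 7.** For every isotropic kernel, $\epsilon\in(0,1)$ and integer $m\ge1$:

(a) If $\sum_{j>m}a_j\le\epsilon^2/100$, then $T^*(\epsilon,d)\le C^m\epsilon^{-4}d$. This also holds with noise $\sigma\le d^{-m/2}$.

(b) If $m\ge C$, $d\ge16m^2$ and $\sum_{j=m}^{2m}a_{2j}\ge C\epsilon^2$, then $T^*(\epsilon,d)\ge2^{m/2}/C$.

There are about $d^m/m!$ coefficients of degree $m$. Part (a) replaces this count by $C^md$, and part (b) shows that exponential dependence on $m$ is necessary.

**Corollary 8.** For an isotropic kernel, the following are equivalent:

1. there are $K,\alpha>0$ such that $R_T^*\le Kd^KT^{1-\alpha}$ for all $d\ge3$ and all $T$;
2. $\int e^{ts}\mu(ds)<\infty$ for some $t>0$;
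3. the even function $\kappa$ is real analytic at $0$.

*Proof.* The function $\kappa$ is the characteristic function of $\sqrt SZ$, where $S\sim\mu$ and $Z\sim N(0,1)$ are independent. A characteristic function is analytic at zero if and only if the moment generating function is finite near zero (Lukacs, 1970, Chapter 7). Since $\mathbb Ee^{t\sqrt SZ}=\mathbb Ee^{t^2S/2}$, statements 2 and 3 are equivalent.

Suppose 2 holds. Then $\sum_ja_j(1+t)^j<\infty$, so Theorem 7(a) applies with $m=O(\log(2/\epsilon))$. Hence $T^*(\epsilon,d)=O(d\epsilon^{-u})$ for some $u>0$. Explore to accuracy $\epsilon=\frac12T^{-1/(u+1)}$ and then repeat the output. The regret is $O(dT^{u/(u+1)})$, which gives 1.

Suppose 1 holds. Outputting a uniformly chosen query shows that $T^*(\epsilon,d)\le\mathrm{poly}(d/\epsilon)$. For large $m$, Theorem 7(b) with $d=16m^2$ and $\epsilon^2=a_{2m}/C$ gives $2^{m/2}\le\mathrm{poly}(m/a_{2m})$. So $a_{2m}$ decays exponentially. For some $t>0$, therefore,
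$$\int e^{-s}\cosh((1+t)s)\,\mu(ds)=\sum_ma_{2m}(1+t)^{2m}<\infty,$$
which gives 2. $\square$

## 4 Refinements and Comparisons

### 4.1 Rates for Specific Kernels

**Table 1.** Noise-free queries per dimension on the unit ball, as $\epsilon\to0$. For deterministic policies, the supremum is infinite for every small $\epsilon$.

| Kernel | Mixing law $\mu$ | $\sup_{d\ge3}T^*(\epsilon,d)/d$ |
|---|---|---|
| Squared exponential | point mass | $\Theta(\epsilon^{-2})$ |
| Rational quadratic | gamma | $\epsilon^{-\Theta(1)}$ |
| Matérn-$\nu$ | inverse gamma | $\exp(\Theta(\epsilon^{-2/\nu}))$ |
| $\gamma$-exponential, $0<\gamma<2$ | positive $(\gamma/2)$-stable | $\exp(\Theta(\epsilon^{-4/\gamma}))$ |

The first two upper bounds follow from Lemma 5 and Theorem 7(a). For the corresponding lower bounds, use (10) with $T=d^3$ and $d$ a small multiple of $1/\epsilon$, counting the output as the last query. The deterministic statement follows in the same way from the proof of Proposition 4.

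In the last two rows, the density of $\mu$ is of order $s^{-1-\alpha}$ at infinity, with $\alpha=\nu$ and $\alpha=\gamma/2$ respectively. By (11),
$$a_j=\Theta\big(\Gamma(j-\alpha)/j!\big)=\Theta(j^{-1-\alpha}).$$
Both sums in Theorem 7 are then $\Theta(m^{-\alpha})$, which gives the stated rates.

Theorem 7(b) also shows that the exponential dependence on $1/\ell^2$ in Theorem 1 is necessary. For the SE kernel and $m=\lfloor1/(3\ell^2)\rfloor$, the sum in (b) tends to $1/2$ as $\ell\to0$.

### 4.2 Comparison with the Posterior Mean

The Gaussian process posterior mean cannot replace the estimator of Lemma 5. Take $f=\langle\phi,\Psi(\cdot)\rangle$ as in Appendix B, with $D\gg T$, and use any non-adaptive random design.

The noise-free posterior mean is the projection of $f$ onto a subspace of dimension at most $T$ that is independent of $\phi$. Its expected squared RKHS norm is at most $T/D$. It is therefore nearly zero, although $\max f\ge c_0$. The observations locate the peak, but minimum-norm interpolation shrinks it away.

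## 5 Conclusion

Information gain and posterior variance do not determine the difficulty of kernel bandits with exact evaluations. For the SE kernel in high dimensions, randomization lowers the optimal regret from $\Theta(T)$ to $\Theta(\sqrt{dT})$. Among isotropic kernels, analyticity is exactly the condition for a polynomial guarantee.

Several questions remain open:

- The bounds do not match when $d\ll T\ll d^3$.
- We have not located the transition in the noise level between $\exp(-O(\log^3d))$ and $d^{-O(1)}$.
- The results count queries only. The fitting and maximization steps take exponential time as described, and the constants are not practical.

### AI Use Disclosure

This paper, including its proofs, was written by an AI system and has not been checked by a human expert.

## Appendix A: Technical Lemmas

**Lemma 9.** Consider tensors of order $j$ whose sides are at most $m$. There is a set $\mathcal N$ of at most $2^{3j^2m}$ unit rank-one tensors such that
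$$\|A\|_{\rm op}\le2\max_{v\in\mathcal N}|\langle A,v\rangle|\qquad\text{for all }A.$$
Consequently, a standard Gaussian tensor satisfies $\mathbb E\|W\|_{\rm op}\le5j\sqrt m$.

*Proof.* Take products of $1/(2j)$-nets of the unit spheres. Each net has size at most $(1+4j)^m\le2^{3jm}$. Rounding the $j$ factors one at a time changes $\langle A,v\rangle$ by at most $\|A\|_{\rm op}/2$. The second claim follows from $\mathbb E\max_{v\in\mathcal N}|\langle W,v\rangle|\le\sqrt{2\log(2|\mathcal N|)}$. $\square$

**Lemma 10.** Let $M\ge2$. Suppose that each of at most $2^M$ numbers has $M$ independent unbiased estimates of variance at most $s^2$. Estimates of different numbers may be dependent. Then the expected maximum error of the medians is at most $8s$.

*Proof.* A median errs by more than $ts$ only if at least half of its estimates do. For $t\ge4$, Chebyshev's inequality bounds this probability by $2^Mt^{-M}$. A union bound gives $(4/t)^M$ for the maximum error. Integrating over $t$ proves the claim. $\square$

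**Lemma 11.** Define $h_q(r):=\int e^{-s(1+r^2)/2}(s^q/q!)\,\mu(ds)$. This function is nonincreasing in $r\ge0$, and $h_q(1)=a_q$. For finitely many tensors $\Theta_q\in(\mathbb R^d)^{\otimes q}$,
$$\Big\|\,x\mapsto\sum_qh_q(\|x\|)\langle\Theta_q,x^{\otimes q}\rangle\Big\|_k^2\le\sum_qa_q\|\operatorname{Sym}\Theta_q\|^2.$$

*Proof.* The map
$$x\mapsto\Big[s\mapsto e^{-s\|x\|^2/2}\big(\sqrt{s^q/q!}\;x^{\otimes q}\big)_q\Big]$$
is a feature map for $k$ with values in a vector-valued $L^2(\mu)$ space. Pair it with $s\mapsto e^{-s/2}(\sqrt{s^q/q!}\operatorname{Sym}\Theta_q)_q$, whose squared norm is the right-hand side. $\square$

**Lemma 12.** Let $d_1,\dots,d_q\le d/q$ be powers of two, and put $c_0:=\sqrt{a_q}\,(2q)^{-q/2}$. There is a map $\Psi$ from $\mathcal X$ to rank-one tensors of shape $d_1\times\dots\times d_q$ such that:

1. $\|\langle\Theta,\Psi(\cdot)\rangle\|_k\le\|\Theta\|$ for every $\Theta$, and hence $\|\Psi(x)\|\le1$;
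2. for each $\phi=z_1\otimes\dots\otimes z_q$ with $z_i\in\{\pm d_i^{-1/2}\}^{d_i}$, there is $x_\phi\in\mathcal X$ with $\Psi(x_\phi)=c_1\phi$, where $c_1\ge c_0$.

*Proof.* Let $m_0$ be the largest power of two not exceeding $d/q$. Choose $q$ disjoint sets of $m_0$ coordinates, and split the $i$th set into $d_i$ equal groups. Let the rows of $G_i$ be the normalized indicator vectors of these groups. Define
$$\Psi(x):=a_q^{-1/2}h_q(\|x\|)\,G_1x\otimes\dots\otimes G_qx.$$
The rows of each $G_i$ are orthonormal, so Lemma 11 gives the first claim.

Let $x_\phi$ equal $\pm d^{-1/2}$ on each group, with the sign prescribed by $z_i$, and zero elsewhere. Then $G_ix_\phi=\sqrt{m_0/d}\,z_i$. The second claim follows from $m_0/d\ge1/(2q)$ and $h_q(\|x_\phi\|)\ge a_q$. $\square$

## Appendix B: Proof of Proposition 4 (Linear Regret)

Apply Lemma 12 with $q=3p+1$ and every $d_i$ as large as possible. Then $D:=\prod_id_i$ satisfies $D/d^{3p}\to\infty$. For uniform signs, $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top=I/D$.

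**Part 1.** Tensor products of normalized Hadamard rows give $D\ge T$ orthonormal choices of $\phi$. By Lemma 12(1), the kernel $k(x,y)-\langle\Psi(x),\Psi(y)\rangle$ is positive semidefinite. So the Gram matrix of the corresponding points dominates $c_0^2I$. Hence $\gamma_T\ge\frac T2\log(1+c_0^2)$.

**Part 2.** Run the deterministic policy on the zero function, and let $\Pi$ project onto the span of the $\Psi(x_t)$. Some $\phi$ satisfies $\|\Pi\phi\|^2\le T/D\le1/2$. The function $f=\langle(I-\Pi)\phi,\Psi(\cdot)\rangle$ has norm at most one and vanishes at every $x_t$. It therefore produces the same queries, while $f(x_\phi)\ge c_0/2$.

**Part 3.** We follow the change of measure of Ma and Scarlett (2026). Let $f=\langle\phi,\Psi(\cdot)\rangle$, so that $\max f\ge c_0$.

If the policy is run on the zero function, then $x_t$ is independent of $\phi$. Thus $\mathbb Ef(x_t)=0$ and $\mathbb Ef(x_t)^2\le1/D$. The KL divergence of this joint law of $\phi$ and the history from the true one is at most $T/(2\sigma^2D)=o(1)$. By Pinsker's inequality, $\mathbb Ef(x_t)=o(1)$ under the true law, uniformly in $t$. $\square$

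## Appendix C: Proof of Theorem 7 (General Isotropic Kernels)

### C.1 Upper Bound

We use standard facts about spherical harmonics (Dai and Xu, 2013, Chapter 1). Norms are taken with respect to the uniform probability measure on the sphere.

- The harmonics of degree $j$ form a space of dimension $N_j$. This dimension is nondecreasing in $j$ and at most $d^j$, and it lies between $\binom{d+j-2}{j}$ and twice that number. For $j\ge1$, it follows that $N_j^2\le4\binom{2j}{j}N_{2j}\le16^jN_{2j}$.
- The reproducing kernel of this space is $Z_u^j:=N_jP_j(\langle u,\cdot\rangle)$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Hence $\|Z_u^j\|_2=\sqrt{N_j}$, and each harmonic $g_j$ satisfies $\|g_j\|_\infty\le\sqrt{N_j}\|g_j\|_2$.
- The zeros of $P_j$ are symmetric and lie in $(-1,1)$, so its leading coefficient is at least one.
- For a Haar orthogonal matrix $U$ and unit vectors $w,w'$, the Funk–Hecke formula gives $\mathbb E[g_j(Uw')\mid Uw]=P_j(\langle w,w'\rangle)g_j(Uw)$.

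We also use $\|g_j\|_4\le3^{j/2}\|g_j\|_2$. This holds for polynomials of degree $j$ under Gaussian measure (Janson, 1997, Theorem 5.10). It transfers to homogeneous polynomials on the sphere by factoring out the independent radius.

**Step 1: Restrict to a sphere.** Fix $r\in(0,1]$ and put $g(u):=f(ru)$. On this sphere, the kernel is a power series in $\langle u,u'\rangle$. Its coefficients are given by (11) with $s$ replaced by $sr^2$, so their sum beyond degree $m$ is at most $\epsilon^2/100$.

Each monomial $t^i$ is a convex combination of $P_0,\dots,P_i$, because $\langle u,u'\rangle^i$ is positive semidefinite. The kernel therefore equals $\sum_jb_jP_j(\langle u,u'\rangle)$, where
$$b_j\ge0,\qquad\sum_jb_j=1,\qquad\sum_{j>m}b_j\le\epsilon^2/100.$$
The harmonic components of $g$ satisfy $\sum_jN_j\|g_j\|_2^2/b_j\le1$. By Cauchy–Schwarz,
$$\sum_j\sqrt{N_j}\|g_j\|_2\le1,\qquad\Big\|g-\sum_{j\le m}g_j\Big\|_\infty\le\epsilon/10.\tag{12}$$

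**Step 2: Estimate one degree.** Fix $1\le j\le m$. Let $w_0,\dots,w_{2j-1}$ be equally spaced on a great circle, and let $U$ be Haar distributed. Define
$$Y_j:=\frac1{2j}\sum_l(-1)^lg(Uw_l),\qquad V_j(u):=\frac1{2j}\sum_l(-1)^lZ_u^j(Uw_l).$$
The alternating sum annihilates trigonometric polynomials of degree below $j$. By Funk–Hecke and the reproducing property,
$$\mathbb E[Y_jV_j(u)]=\omega_jg_j(u),\qquad\omega_j:=\frac1{4j^2}\sum_{l,l'}(-1)^{l+l'}P_j(\langle w_l,w_{l'}\rangle).$$
Here $\omega_j$ is the coefficient of $\cos j\theta$ in $P_j(\cos\theta)$, so $\omega_j\ge2^{1-j}$.

Only degrees $i\ge j$ contribute to $Y_j$. For $i\le2j$, we use $\|g_i\|_4\le3^j\|g_i\|_2$. For $i>2j$, we use
$$\|g_i\|_4\le\|g_i\|_\infty^{1/2}\|g_i\|_2^{1/2}\le N_i^{1/4}\|g_i\|_2,\qquad N_i^{-1/4}\le2^jN_j^{-1/2}.$$
In both cases, $\|g_i\|_4\le3^j\sqrt{N_i/N_j}\,\|g_i\|_2$. By (12), it follows that $\|Y_j\|_4\le3^j/\sqrt{N_j}$.

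Observation noise preserves the mean and adds at most $\sigma\le N_j^{-1/2}$ to this norm. Also, $\|V_j(u)\|_4\le3^{j/2}\sqrt{N_j}$. The factors $N_j$ cancel, and we obtain
$$\|Y_jV_j(u)/\omega_j\|_2\le11^j.$$

One uniform query estimates $g_0$. Thus at most $3m^2$ queries give, simultaneously for all $u$, an unbiased estimate of $\sum_{j\le m}g_j(u)$. Its standard deviation is at most $2\cdot11^m$.

**Step 3: Discretize.** For $t=\|x-y\|^2/2\le1$, we have $k(x,y)=\sum_ja_j(1-t)^j$. Therefore
$$|f(x)-f(y)|^2\le2-2k(x,y)\le m\|x-y\|^2+\epsilon^2/50.$$

Let $\eta:=1/\lceil20\sqrt m/\epsilon\rceil$. Use the radii $\eta,2\eta,\dots,1$ and an $\eta$-net of directions. The resulting grid has at most $\eta^{-1}(3/\eta)^d$ points. Every point of the ball is within $2\eta$ of the grid, so the grid contains an $\epsilon/4$-optimal point.

At each radius, take $O(d\log(1/\eta))$ groups of $O(121^m/\epsilon^2)$ independent estimates. By Lemma 10, the medians of the group means have expected maximum error at most $\epsilon/10$ over the grid.

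Output the grid point with the largest median. By (12), its expected suboptimality is at most $\epsilon/4+2(\epsilon/10+\epsilon/10)<\epsilon$. The number of queries is
$$O\big(d\,m^2\,121^m\epsilon^{-2}\eta^{-1}\log(1/\eta)\big)\le C^m\epsilon^{-4}d.\qquad\square$$

### C.2 Lower Bound

**Step 1: Construct hard functions.** Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$. For $m\le j\le2m$, let $\psi_j$ be $z^{\otimes j}$ with every entry that has a repeated index set to zero. Since $d\ge4j^2$, and distinct products of signs are orthogonal,
$$\langle\psi_j,z^{\otimes j}\rangle=\|\psi_j\|^2=\prod_{i<j}\Big(1-\frac id\Big)\ge\frac78,\qquad\mathbb E\psi_j\psi_j^\top\preceq\frac{j!}{d^j}I.\tag{13}$$

Let $D_j:=\binom{d+2j-1}{2j}$ be the dimension of the symmetric tensors of order $2j$. The inequalities $d^{2j}\le(2j)!\,D_j\le(d+2j)^{2j}$ and $\binom{2j}j\ge2^j$ give
$$D_j\ge d^j,\qquad\sqrt{D_j}\,j!/d^j\le\sqrt e\,2^{-j/2}.\tag{14}$$

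Put $A:=\sum_{j=m}^{2m}a_{2j}$. For independent standard Gaussian tensors $W_j$ of order $2j$, define
$$\Theta_j:=\frac{W_j}{\sqrt{D_j}}+\psi_j\otimes\psi_j,\qquad f(x):=\frac1{10\sqrt A}\sum_{j=m}^{2m}h_{2j}(\|x\|)\langle\Theta_j,x^{\otimes2j}\rangle.$$
We have $\mathbb E\|\operatorname{Sym}\Theta_j\|^2\le2$. So Lemma 11 gives $\|f\|_k\le1$ with probability at least $0.98$.

Suppose that $m$ exceeds a suitable absolute constant. By Lemma 9 and (14), with probability at least $0.9$ we have $\|W_j\|_{\rm op}\le\sqrt{D_j}/8$ for every $j$.

**Step 2: Use the product form of the queries.** Count the output as one of $n\le2^{m/2}/2000$ evaluations. At each evaluation, reveal all the numbers $\langle\Theta_j,x_t^{\otimes2j}\rangle$. These are linear queries to $W+v$, where
$$W:=(W_j)_j,\qquad v:=\big(\sqrt{D_j}\,\psi_j\otimes\psi_j\big)_j.$$

Let $\Pi^{(j)}$ project onto the span of the $x_t^{\otimes j}$. Each $x_t^{\otimes2j}$ lies in the range of $\Pi^{(j)}\otimes\Pi^{(j)}$. Therefore
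$$\|\Pi v\|\le\sum_j\sqrt{D_j}\,\|\Pi^{(j)}\psi_j\|^2.$$
Under $\mathbb Q$, these projections are independent of $z$ and have rank at most $n$. By (13) and (14), $\mathbb E_{\mathbb Q}\|\Pi v\|\le6n2^{-m/2}$. Markov's inequality and Lemma 6(a) with $b=1$ now give
$$\mathbb P(\|\Pi v\|>1)\le\sqrt{6e/2000}<0.1.$$

**Step 3: Bound the error.** With probability at least $1/2$, both events of Step 1 hold and $\|\Pi v\|\le1$. On this event, every queried direction $u$ and every $j$ satisfy
$$\langle\Theta_j,u^{\otimes2j}\rangle\le\tfrac18+D_j^{-1/2}\le\tfrac14,\qquad\langle\Theta_j,z^{\otimes2j}\rangle\ge\big(\tfrac78\big)^2-\tfrac18\ge\tfrac58.$$

Define
$$H:=\max_{0\le r\le1}\frac1{10\sqrt A}\sum_jh_{2j}(r)r^{2j}.$$
Taking $r=1$ shows that $H\ge\sqrt A/10$. On the event above, $\max f\ge5H/8$, while $f(\hat x)\le H/4$. The worst-case expected error is thus at least $\sqrt A/60$. This exceeds $\epsilon$ when $A\ge C\epsilon^2$. $\square$
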